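\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\def\Ex{{\bf E}}
\def\dd{{\rm d}}
\def\RR{{\mathbb R}}
\def\ve{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{\bf On Gaussian Approximation and Trajectory Estimation for Perturbed Dynamical Systems with Rough Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scalar dynamical system, whose drift is measurable, bounded and separated from zero, is perturbed by white noise of small intensity $\ve$. We show that the mean uniform distance between the perturbed and unperturbed trajectories has the exact order $\ve+\omega(\ve^2)^2$, where $\omega$ is the $L^2$ modulus of continuity of the drift. The classical Gaussian approximation holds on all finite time intervals if and only if locally $\omega(h)=o(h^{1/4})$. The same exponent is sufficient for continuous fields in $\RR^d$ which cross a family of parallel hyperplanes and are smooth along them. For an unknown scalar drift in a Nikolskii ball we find the minimax rate of estimation of the unperturbed trajectory. There are three zones. The rate is determined up to constants in two of them and up to a logarithmic factor in the third.
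\end{abstract}

\section{Introduction}

We study the diffusion process $X^\ve=(X_t,\,0\le t\le T)$ given by
\begin{equation}\label{sde}
\dd X_t=S(X_t)\,\dd t+\ve\,\dd W_t,\qquad X_0=0,
\end{equation}
as $\ve\to0$. Here $W$ is a standard Wiener process. The drift $S$ takes its values in an interval $[b,B]$ with $b>0$, but need not be smooth. The process is a random perturbation of the dynamical system
\begin{equation}\label{ode}
\frac{\dd x_t}{\dd t}=S(x_t),\qquad x_0=0,
\end{equation}
whose only absolutely continuous solution is the inverse of the function $\tau_0(x)=\int_0^x\dd y/S(y)$. We ask how far the noise moves the trajectory, and how well $x_t$ can be recovered from $X^\ve$ when $S$ is unknown.

For continuously differentiable $S$ there is the classical expansion
\begin{equation}\label{exp}
X_t=x_t+\ve\,\xi_t+o(\ve),\qquad \dd\xi_t=S'(x_t)\xi_t\,\dd t+\dd W_t,\quad \xi_0=0
\end{equation}
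(Blagoveshchenskii \cite{Bl}, Freidlin and Wentzell \cite{FW}). Much of the statistics of perturbed systems is built on it (Kutoyants \cite{K94}). The linear equation has the solution
\begin{equation}\label{xi}
\xi_t=S(x_t)\int_0^t\frac{\dd W_r}{S(x_r)} .
\end{equation}
This formula contains no derivative, so it is not clear how much smoothness the expansion really needs.

The question arises in the work of Kutoyants \cite{K18} on the cusp-type drift $a|x-\vartheta|^\kappa+h(x)$. The proof there relies on a lemma of N.V.~Krylov, which uses positivity of the drift in place of a Lipschitz condition and gives a pathwise bound of order $\ve^\kappa$ for $|X_t-x_t|$. The last section of the same paper announces the asymptotic normality of a minimum distance estimator, which calls for the more precise relation \eqref{exp}. For general measurable drifts, Buckdahn, Ouknine and Quincampoix \cite{BOQ} showed that zero-noise limits are Filippov solutions. Fjordholm, Musch and Pilipenko \cite{FMP} proved, in particular, that under our assumptions $X^\ve$ converges to the solution of \eqref{ode}. They show that passage times have variance $O(\ve^2)$ and that their means converge, without a rate for the means.

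Let $\omega$ be the $L^2$ modulus of continuity of $S$ on $[0,x_T]$. We show that for every measurable drift with values in $[b,B]$
$$
\Ex\sup_{t\le T}|X_t-x_t|\asymp \ve+\omega(\ve^2)^2 .
$$
The second term is a systematic acceleration of the system by the noise. The expansion $X=x+\ve\xi+o(\ve)$ holds in $L^2[0,T]$ for all $T$ if and only if $\omega(h)=o(h^{1/4})$ for all $T$ (Theorem \ref{T1}). Thus it holds for a cusp of any order $\kappa>0$, while for general $\kappa$-H\"older drifts the worst deviation has order $\ve^{\min(1,4\kappa)}$. Theorem \ref{T2} extends the sufficiency to systems in $\RR^d$ with a continuous field which is rough in one transversal coordinate.

We then let $S$ be unknown, with smoothness $s\in(0,1]$ in $L^p$ and values in $[b,B]$. The minimax risk of estimation of the trajectory turns out to be $\ve^{2\varrho+o(1)}$, where
$$
\varrho=\min\Big\{\frac12,\ \frac{4s}{4s+1},\ sp\Big\}
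$$
(Proposition \ref{P1} and Theorem \ref{T3}). If the minimum is attained by one of the first two numbers, the risk has exactly the order $\ve^{2\varrho}$. Otherwise it contains a factor $\exp\{-c\sqrt{\ln(1/\ve)}\}$ with an explicit constant $c$, and our bounds differ by a power of the logarithm.

The exponent $4s/(4s+1)$ is known from the estimation of integral functionals of a density; see Bickel and Ritov \cite{BR}, Birg\'e and Massart \cite{BM} and \cite{KP,TLRV,MTR}. The asymptotic equivalence of \eqref{sde} with the density model \cite{GLN} concerns smoother drifts, and we do not use it. We take the idea of a third order expansion from \cite{BM,KP}. Polynomial approximation and priors with matching moments come from Lepski, Nemirovski and Spokoiny \cite{LNS} and Cai and Low \cite{CL}, and the removal of bias by imaginary noise from Stefanski \cite{St}. In our model these tools have to work on scales shorter than $\ve^2$, where the local time does not average out. We use the Ray--Knight theorem to build the estimator from the local time itself.

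\section{Main results}

Our basic assumption is the following.

\noindent{\bf Condition ${\cal A}$.} {\it The function $S$ is measurable and $b\le S(x)\le B$ for all $x\in\RR$, where $0<b<B$.}

Then \eqref{sde} has a unique strong solution \cite{Zv}, which we consider for all $t\ge0$. Put
$$
n=\ve^{-2},\qquad
\omega_T(h)^2=\sup_{0<u\le h}\int_0^{x_T}\big(S(x+u)-S(x)\big)^2\dd x .
$$
Throughout, $\ve<\ve_0$. In the scalar case the positive constants $c,C,\ve_0$ depend only on $b,B,T$ and on the parameters of the class introduced below.

\begin{theorem}\label{T1}
Under the condition ${\cal A}$,
\begin{equation}\label{order}
c\big(\ve+\omega_T(\ve^2)^2\big)\le \Ex\sup_{t\le T}|X_t-x_t|\le C\big(\ve+\omega_T(\ve^2)^2\big).
\end{equation}
Moreover, for $\xi^\ve_t=\ve^{-1}(X_t-x_t)$ the following statements are equivalent:

{\rm(a)} for every $T$, $\omega_T(h)=o(h^{1/4})$ as $h\to0$;

{\rm(b)} for every $T$, $\xi^\ve$ converges in probability in $L^2[0,T]$ to the process \eqref{xi};

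{\rm(c)} for every $T$, $\xi^\ve$ has a centred Gaussian limit distribution in $L^2[0,T]$.

\noindent If $S$ is continuous, the convergence in {\rm(b)} is uniform on $[0,T]$.
\end{theorem}
{\bf Proof.} Introduce the functions
$$
v_\pm(x)=2n\int_0^\infty\exp\Big\{-2n\int_0^hS(x\pm y)\,\dd y\Big\}\dd h,\qquad w_\pm=1-Sv_\pm .
$$
We have $1/B\le v_\pm\le1/b$ and $v_\pm'=\mp2nw_\pm$ almost everywhere. If the factor $S(x\pm h)$ is inserted under the outer integral, the expression for $v_\pm$ becomes 1. Therefore
\begin{equation}\label{w}
|w_\pm(x)|\le2n\int_0^\infty|S(x\pm h)-S(x)|\,e^{-2nbh}\,\dd h .
\end{equation}
In particular $v_\pm\to1/S$ in $L^2_{\rm loc}$, and locally uniformly if $S$ is continuous. Denote
$$
M_t=\int_0^tv_-(X_r)\,\dd W_r,\qquad D_t=\int_0^{x_t}\frac{w_-(x)^2}{S(x)}\,\dd x .
$$
The function $D$ is deterministic, nonnegative and nondecreasing.

\begin{lemma}\label{L1}
With probability 1, for all $t\ge0$,
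\begin{equation}\label{id}
\int_{x_t}^{X_t}v_-(x)\,\dd x=\ve M_t+D_t+\frac{\ve^2}4\big(v_-(x_t)^2-v_-(0)^2\big).
\end{equation}
Further, $D_T\le C(\omega_T(\ve^2)^2+\ve^2)$ and $\omega_T(\ve^2)^2\le C(D_T+\ve^2)$.
\end{lemma}
{\bf Proof.} We omit the index ``$-$''. The function $v$ is Lipschitz and $v'/(2n)+Sv=1$. The It\^o--Tanaka formula gives
\begin{equation}\label{ito}
\int_0^{X_t}v\,\dd x=t+\ve M_t .
\end{equation}
On the other hand, $1/S=v+vw+w^2/S$ and $vw=(v^2)'/(4n)$. Integrating over $[0,x_t]$ and using $\tau_0(x_t)=t$, we obtain \eqref{id}.

Divide a shift by $h$ into $\lceil nh\rceil$ equal steps. Each step changes $S$ by a function whose squared norm in $L^2[0,x_T]$ is at most $\omega_T(1/n)^2+B^2h$. Together with \eqref{w} and Minkowski's inequality this gives the bound for $D_T$. Conversely, $S=(1-w)/v$, so for $0<u\le1/n$
$$
|S(x+u)-S(x)|\le B|w(x+u)|+B|w(x)|+2nB^2\int_x^{x+1/n}|w|\,\dd y .
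$$
Hence $\omega_T(1/n)^2\le C\int_0^{x_T+1/n}w^2\dd x\le C(D_T+1/n)$. The lemma is proved.

\bigskip

The modulus of the left side of \eqref{id} lies between $|X_t-x_t|/B$ and $|X_t-x_t|/b$. The upper bound in \eqref{order} now follows from Doob's inequality. For any constant $d$ we have $\Ex|\ve M_T+d|\ge|d|$, and consequently $\Ex|\ve M_T+d|\ge\frac\ve2\Ex|M_T|$. Also $\Ex|M_T|\ge c$, since $\Ex M_T^2\ge c$ and $\Ex M_T^4\le C$. This proves the lower bound.

Next we find the limit of $M$. For bounded $g\ge0$ with compact support, the function
$$
u(x)=2n\int_{-\infty}^x\int_{-\infty}^zg(y)\,e^{-2n\int_y^zS}\,\dd y\,\dd z
$$
solves $u''/(2n)+Su'=g$, and $0\le u\le b^{-1}\int g$. Thus $\Ex\int_0^Tg(X_t)\dd t\le b^{-1}\int g$. The same bound holds with $x_t$ in place of $X_t$. By \eqref{order}, $X\to x$ uniformly in probability. Approximating $1/S$ in $L^2[-1,x_T+1]$ by continuous functions, we conclude that $\int_0^T(v_-(X_t)-1/S(x_t))^2\dd t\to0$ in probability. So $M_t\to\xi_t/S(x_t)$ uniformly in probability.

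Put $d_t=D_t/\ve$ and suppose that $d_T$ stays bounded. By \eqref{id}, $\sup_{t\le T}|\xi^\ve_t|$ is then bounded in probability. Where this supremum is at most $K$,
$$
\Big|\frac1\ve\int_{x_t}^{X_t}v_-\,\dd x-\frac{\xi_t^\ve}{S(x_t)}\Big|\le\int_{-K}^K\Big|v_-(x_t+\ve u)-\frac1{S(x_t)}\Big|\,\dd u .
$$
The right side tends to zero in $L^2[0,T]$, and uniformly if $S$ is continuous. In the same sense, therefore,
\begin{equation}\label{exp2}
\xi^\ve_t=\xi_t+S(x_t)\,d_t+o_P(1).
\end{equation}
By Lemma \ref{L1}, (a) means that $d_T\to0$ for all $T$. So (a) implies (b), and (b) clearly implies (c).

Let (c) hold. Tightness in $L^2[0,T+1]$ and \eqref{id} show that $d$ is bounded in this space. By monotonicity $d_T$ is bounded, and \eqref{exp2} applies. The limit law of $\int_0^T\xi^\ve_t\dd t$ is centred, so $\int_0^TS(x_t)d_t\,\dd t\to0$. Hence $d_t\to0$ for every $t<T$. As $T$ is arbitrary, (a) follows, and the theorem is proved.

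\bigskip

Consider now a system in $\RR^d$,
$$
\dd Z_t=F(Z_t)\,\dd t+\ve\,\dd W_t,\qquad Z_0=z_0 .
$$
We write $z=(x,y)\in\RR\times\RR^{d-1}$ and $F=(S,G)$.

\noindent{\bf Condition ${\cal B}$.} {\it The field $F$ is bounded and $S\ge b>0$. The field and its derivatives in $y$ up to order three are continuous in $z$. For every $r>0$, and for both $H=F$ and $H=\nabla_yF$,}
$$
\sup_{|y|\le r}\int_{-r}^r|H(x+h,y)-H(x,y)|^2\dd x=o(h^{1/2}),\qquad h\downarrow0 .
$$

\begin{theorem}\label{T2}
Under the condition ${\cal B}$, the equation $\dot z=F(z)$ has a unique flow $\Psi_t$, and this flow is continuously differentiable. With $z_t=\Psi_t(z_0)$,
$$
\frac{Z_t-z_t}{\ve}\longrightarrow\int_0^t\nabla\Psi_{t-r}(z_r)\,\dd W_r
$$
uniformly on $[0,T]$ in probability.
\end{theorem}
{\bf Proof.} With probability tending to one, $Z$ stays in a fixed ball. Using a smooth cutoff we may assume that $F=(b,0)$ outside a compact set. The estimates below are uniform on the ball, $\|\cdot\|$ is the norm of $L^2(\RR,\dd x)$, and a prime means $\partial_x$.

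Let $Y(x,y)$ solve $Y'=(G/S)(x,Y)$, $Y(0,y)=y$. Define $\Phi$ by
$$
\Phi\big(x,Y(x,y)\big)=\Big(\int_0^x\frac{\dd u}{S(u,Y(u,y))},\ y\Big).
$$
This is a $C^1$ diffeomorphism with three continuous derivatives in $y$, and $\nabla\Phi\,F=e_1$, the first basis vector. Hence $\Psi_t(z)=\Phi^{-1}(\Phi(z)+te_1)$, which proves the first assertion.

The function $f=\Phi'=(e_1-\nabla_y\Phi\,G)/S$ has two continuous derivatives in $y$ and is constant for large $|x|$. So $\nabla_y\Phi$ and $\nabla_y^2\Phi$ are Lipschitz in $x$. It follows that the $L^2$ moduli of continuity of $f$, $1/S$ and their first derivatives in $y$ are bounded by a nondecreasing function $\Omega(h)=o(h^{1/4})$.

For fixed $y$, the bounded solution of $g'=2nS(f-g)$ is
$$
g(x)={\cal K}f(x)=2n\int_0^\infty(Sf)(x-h)\,e^{-2n\int_{x-h}^xS}\,\dd h .
$$
Its derivatives in $y$ up to order two are continuous and bounded uniformly in $n$. Differentiation of the equation gives $g_y={\cal K}(f_y+S_y(f-g)/S)$. The operator ${\cal K}$ preserves constants and its kernel is at most $Cne^{-2nbh}$. Therefore $g\to f$ locally uniformly, and
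$$
\|g-f\|+\|g_y-f_y\|\le C\,\Omega(1/n),\qquad\|g'\|+\|g_y'\|\le Cn\,\Omega(1/n).
$$

Put $a=1/S$ and
$$
\chi(x,y)=\int_0^x(g-f)\,\dd u=-\frac1{2n}\int_0^xa\,g'\,\dd u .
$$
We bound the last integral by the telescoping argument used for Young integrals. Let $a_j,f_j$ be the moving averages of $a,f$ over the length $h_j=2^j/n$, for $0\le j\le J$, where $1\le h_J<2$. Then $\|a-a_j\|\le\Omega(h_j)$ and $\|a_j'\|\le\Omega(h_j)/h_j$, and the same holds for $f$. Set $a_{-1}=a$ and $f_{-1}=g$. Integration by parts gives
$$
\int_0^x(a_{j-1}f_{j-1}'-a_jf_j')=\int_0^x(a_{j-1}-a_j)f_{j-1}'-\int_0^xa_j'(f_{j-1}-f_j)+O(1).
$$
Since $\int_0^xa_Jf_J'=O(1)$, we get
$$
\Big|\int_0^xa\,g'\Big|\le C\sum_{j=0}^J\Big(1+\frac{\Omega(h_j)^2}{h_j}\Big)=o(\sqrt n).
$$
The same argument applies to $\int_0^xa_yg'$ and $\int_0^xag_y'$. So $\chi$ and $\nabla_y\chi$ are $o(\ve)$.

The function $U=\Phi+\chi$ is of class $C^2$ and $U'=g$. The generator of $Z$ maps it to
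$$
\frac{g'}{2n}+Sg+\nabla_yU\,G+\frac{\Delta_yU}{2n}=Sf+\nabla_y\Phi\,G+o(\ve)=e_1+o(\ve).
$$
By It\^o's formula, until $Z$ leaves the ball,
$$
\Phi(Z_t)-\Phi(z_t)=\ve\int_0^t\nabla U(Z_r)\,\dd W_r+o(\ve).
$$
Thus $Z\to z$ uniformly in probability. As $\nabla U\to\nabla\Phi$ locally uniformly, the integrand can be replaced by $\nabla\Phi(z_r)$. It remains to apply $\Phi^{-1}$ and to note that $\nabla\Phi(z_t)^{-1}\nabla\Phi(z_r)=\nabla\Psi_{t-r}(z_r)$. The theorem is proved.

\bigskip

We return to the model \eqref{sde} and suppose that $S$ is unknown. For $0<s\le1$, $1\le p\le\infty$ and $L>0$, let ${\cal F}={\cal F}(s,p,L)$ be the set of drifts which satisfy ${\cal A}$ and
$$
\|S(\cdot+h)-S\|_{L^p(\RR)}\le Lh^s\qquad\mbox{for all }h>0 .
$$
Denote
$$
\alpha=sp,\qquad\beta=\frac{4s}{4s+1},\qquad\gamma=\ln\frac{\sqrt B+\sqrt b}{\sqrt B-\sqrt b},
$$
and, for $\alpha<1/2$, $A_n=\sqrt{\alpha(1-2\alpha)\gamma\ln n}$. The rate is
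$$
\varphi_\ve=\begin{cases}
\ve,&\min(\alpha,\beta)\ge1/2\quad\mbox{(zone I)},\\
\ve^{2\beta},&\beta<1/2,\ \beta\le\alpha\quad\mbox{(zone II)},\\
\ve^{2\alpha}e^{-2A_n},&\alpha<\min(\beta,1/2)\quad\mbox{(zone III)}.
\end{cases}
$$
No estimator can do better, even at the single time $T$.

\begin{proposition}\label{P1}
For every estimator $\bar x_T$ based on $X^\ve$,
$$
\sup_{S\in{\cal F}}\Ex_S|\bar x_T-x_T|\ge c\,\varphi_\ve .
$$
\end{proposition}
We prove this bound at the end of the section.

\begin{theorem}\label{T3}
There is an estimator $(\hat x_t,\,0\le t\le T)$, constructed from $X^\ve$ and the numbers $\ve,s,p,b,B$, such that
$$
\sup_{S\in{\cal F}}\Ex_S\sup_{t\le T}|\hat x_t-x_t|\le\begin{cases}
C\varphi_\ve&\mbox{in the zones I and II},\\
C(\ln n)^5\varphi_\ve&\mbox{in the zone III}.
\end{cases}
$$
\end{theorem}
{\bf Proof.} On ${\cal F}$ we have $\omega_T(h)^2\le Ch^{s\min(p,2)}$. In the zone I this exponent is at least $1/2$, so Theorem \ref{T1} allows us to take $\hat x=X^\ve$.

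In the other zones we may assume that $p\ge2$, and then $s<1/4$. Indeed, $p<2$ is possible only in the zone III. In that case ${\cal F}\subset{\cal F}(\alpha/2,2,L')$ for some $L'$, and the larger class lies in the zone III with the same $\alpha$.

From now on $v=v_+$ and $w=w_+$. We have
$$
\frac1S=v+vw+vw^2+vw^3+\frac{w^4}S,\qquad v-v_-=\frac{(vv_-)'}{2n},\qquad vw=-\frac{(v^2)'}{4n}.
$$
Let $\tau_\ve(x)$ be the first time at which $X$ reaches $x\ge0$. By \eqref{ito},
\begin{equation}\label{dec}
\tau_0(x)=\tau_\ve(x)+\int_0^x\Big(vw^2+vw^3+\frac{w^4}S\Big)\dd y+\ve M_{\tau_\ve(x)}+O(\ve^2).
\end{equation}
We have to estimate the integral. We do so first with the occupation density $\ell$ of the whole path, defined by $\int_0^\infty g(X_t)\dd t=\int g\,\ell\,\dd x$.

\begin{lemma}\label{L2}
Let ${\cal A}$ hold and $0\le x<y$. The variable $\ell(x)$ is exponential with mean $v(x)$. The correlation between a function of $\ell(x)$ and a function of $\ell(y)$ is at most $e^{-nb(y-x)}$ in modulus. The process $\ell$ is positive on $[0,\infty)$ and
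\begin{equation}\label{log}
\ln\ell(x)=\ln\ell(y)-2n\int_x^yS\,\dd z+2\int_x^y\sqrt{n/\ell}\;\dd W^{(1)},
\end{equation}
where $W^{(1)}$ is a Wiener process. Here and below the space variable plays the role of time and runs from right to left.
\end{lemma}
{\bf Proof.} Let $\sigma(x)=\int_x^\infty\exp\{-2n\int_0^zS\}\dd z$. The process $\sigma(X_t)$ is a positive local martingale which tends to zero. It is therefore a time change, with clock $\ve^2\int_0^t\sigma'(X_r)^2\dd r$, of a Wiener process started at $\sigma(0)$ and stopped at zero. By the Ray--Knight theorem \cite[Theorem XI.2.2]{RY}, the local times of the latter at the levels $z\in[0,\sigma(0)]$ are distributed as $|{\cal W}(z)|^2$, where ${\cal W}$ is a planar Wiener process started at the origin. A change of variables gives, in law,
\begin{equation}\label{RK}
\ell(x)=n\,|{\cal W}(\sigma(x))|^2/|\sigma'(x)|,\qquad x\ge0 .
\end{equation}
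This variable is exponential with mean $2n\sigma/|\sigma'|=v$. The maximal correlation of ${\cal W}(\sigma(x))$ and ${\cal W}(\sigma(y))$ equals their linear correlation $\sqrt{\sigma(y)/\sigma(x)}$ \cite{Ge}, and $-(\ln\sigma)'=2n/v\ge2nb$. Finally, ${\cal W}$ does not return to the origin, and $\ln|{\cal W}|$ is a local martingale with bracket $\int\dd\sigma/|{\cal W}|^2=\int n\,\dd x/\ell$. This gives \eqref{log}.

\bigskip

Take an auxiliary independent Wiener process $W^{(2)}$. For an interval $J=[x,y]$, let $S_J$ be the mean of $S$ over $J$, and put
$$
\hat S_J=\frac1{2n|J|}\ln\frac{\ell(y)}{\ell(x)}-\frac{\rm i}{|J|}\int_J\frac{\dd W^{(2)}}{\sqrt{n\ell}} .
$$
By \eqref{log},
\begin{equation}\label{conf}
\hat S_J=S_J-\frac1{|J|}\int_J\frac{\dd(W^{(1)}+{\rm i}W^{(2)})}{\sqrt{n\ell}} .
\end{equation}
The imaginary noise will make polynomials in $\hat S_J$ unbiased. We have to discard the places where $\ell$ is small, and the weights $g_i$ below compensate for this.

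Fix $\lambda,\eta>0$ and integers $m,N\ge1$. Divide $[0,\infty)$ into cells $I$ of length $1/k$, where $k=n\lambda$, and divide each cell into equal parts $I_1,\dots,I_m$. Let $\ell_I,v_I$ be the values of $\ell,v$ at the right end of $I$. Define
$$
g_i(\ell)=\sum_{r=1}^N(-1)^{r+1}\binom Nr\frac{(\ell-r\eta)^i}{i!}\,{\bf1}_{\{\ell>r\eta\}},\qquad 0\le i\le4 .
$$
Note that $|g_i(\ell)|\le2^N\ell^i{\bf1}_{\{\ell>\eta\}}$. With a real polynomial $P=\sum_{i=0}^4v^iP_i(z_1,\dots,z_m)$ we associate the statistics
$$
U_I={\rm Re}\sum_{i=0}^4g_i(\ell_I)P_i(\hat S_{I_1},\dots,\hat S_{I_m}),\qquad U(x)=\frac1k\sum_{I\subset[0,x]}U_I .
$$
The value $U(x)$ uses $\ell$ only on $[0,x]$. A star will mean that in each cell $I$ the stochastic integral in \eqref{conf} is stopped when $\ell$ first falls to $\ell_I/8$.

\begin{lemma}\label{L3}
Let $\lambda\le n$, $\eta\le1/B$ and $\eta\lambda\ge(\ln n)^2$. Then $U=U^*$ on $[0,BT]$ outside an event of probability at most $n^{-2}$, and
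\begin{equation}\label{mean}
\Ex U_I^*=\theta_I\,P(v_I;S_{I_1},\dots,S_{I_m}),\qquad0\le1-\theta_I\le(B\eta)^N .
\end{equation}
If $|P_i|\le\Lambda$ on $[b,B]^m$ for all $i$, then
\begin{equation}\label{max}
\Ex\sup_{x\le BT}|U^*(x)-\Ex U^*(x)|\le\frac{C}{\sqrt k}\max_I\big(\Ex|U_I^*|^2\big)^{1/2}+\frac{C\,2^N\Lambda\ln n}{\sqrt n}.
\end{equation}
For $J\in\{I,I_1,\dots,I_m\}$ and $r\ge2$,
\begin{equation}\label{mom}
\Ex\big(|\hat S_J^*-S_J|^r\,\big|\,\ell_I\big)^{1/r}\le C\sqrt{r/(n|J|\ell_I)} .
\end{equation}
\end{lemma}
{\bf Proof.} Only the cells with $\ell_I>\eta$ contribute. Let $y$ be the right end of such a cell. On the cell, $|\sigma'|$ changes by a factor at most $e^{2B/\lambda}\le2$. By \eqref{RK}, stopping requires ${\cal W}$ to move a distance $\frac12\sqrt{\eta|\sigma'(y)|/n}$ within the time $2|\sigma'(y)|/k$. This has probability at most $Ce^{-c\eta\lambda}$. There are at most $Cn^2$ cells, so the first assertion follows.

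The real and imaginary parts of $\hat S_J^*-S_J$ are martingales with brackets at most $8/(n|J|\ell_I)$, which gives \eqref{mom}. The complex brackets of the stopped integrals in \eqref{conf} vanish. By It\^o's formula, every polynomial in them is a martingale. So the conditional mean of $U_I^*$, given everything to the right of $I$, is
$$
\bar U_I=\sum_ig_i(\ell_I)P_i(S_{I_1},\dots,S_{I_m}).
$$
Since $\ell_I$ is exponential, $\Ex g_i(\ell_I)=\theta_Iv_I^i$ with $\theta_I=1-(1-e^{-\eta/v_I})^N$. This proves \eqref{mean}.

The variables $U_I^*-\bar U_I$ are martingale differences, and Doob's inequality gives the first term in \eqref{max}. By Lemma \ref{L2}, a sum of $r$ consecutive variables $\bar U_I$ has variance at most $C4^N\Lambda^2\lambda r$. We use the Rademacher--Menshov inequality in the form of \cite{Se}: if all sums of $r$ consecutive terms among $K$ have second moment at most $ar$, then the maximal partial sum has second moment at most $aK(\log_22K)^2$. This gives the second term.

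\bigskip

Let us prepare the bounds for the bias. Write $S^{(k)},v^{(k)}$ for the step functions equal to $S_I,v_I$ on the cells of length $1/k$, and put
$$
\rho=|w|+\lambda|v-v^{(k)}|,\qquad e_k=|S-S^{(k)}| .
$$
These functions are bounded. We have $\lambda|v-v^{(k)}|(x)\le2k\int_x^{x+1/k}|w|$ and $e_k(x)\le k\int_{|u|\le1/k}|S(x+u)-S(x)|\dd u$. With \eqref{w} this gives $\|\rho\|_p\le Cn^{-s}$ and $\|e_k\|_p\le Ck^{-s}$. By H\"older's inequality, for $j=2,3,4$ and $k'\ge n$,
\begin{equation}\label{hol}
\int_0^{BT}\!\rho^j\le Cn^{-s\min(p,j)},\qquad\int_0^{BT}\!(\rho+e_{k'})^{j-2}e_{k'}^2\le Cn^{-s\min(p,j)}\Big(\frac n{k'}\Big)^{2s}.
\end{equation}
We measure errors by $[H]=\Ex\min\{1,\sup_{x\le BT}|H(x)|\}$.

\begin{lemma}\label{L4}
In the zones II and III there are statistics $U_2,U_3$ of the above form such that $\big[U_j-\int_0^\cdot vw^j\big]\le C\varphi_\ve$.
\end{lemma}
{\bf Proof.} Take $P=v(1-vz)^j$, $m=N=1$, $\eta=\lambda^{-1/2}$ and
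$$
\lambda=\lambda_*^{1/(j-1)},\qquad\lambda_*=n^{(1-4s)/(1+4s)} .
$$
We have $|U_I^*|\le C\sum_{i=1}^{j+1}\ell_I^i|\hat S_I^*|^{i-1}$. The powers of $\ell_I$ absorb the denominator in \eqref{mom}, so $\Ex|U_I^*|^2\le C\lambda^j$. Hence \eqref{max} is at most $C\sqrt{\lambda_*/n}=Cn^{-\beta}$.

To pass from $\int_IP(v,S)$ to $|I|\,\Ex U_I^*$ we replace $v$ by $v_I$, multiply by $\theta_I$, and replace $S$ by $S_I$. The errors are bounded by the integrals over $I$ of
$$
C\lambda^{-1}\rho^j,\qquad C\lambda^{-1/2}\rho^j,\qquad C(\rho+e_k)^{j-2}e_k^2 ,
$$
respectively. In the last step the linear term of Taylor's formula integrates to zero. The incomplete cell at $x$ contributes $O(1/n)$. By \eqref{hol}, the bias is at most $Cn^{-s\min(p,j)}\lambda^{-2s}$.

For $j=2$ this equals $Cn^{-\beta}$. For $j=3$ and $p\ge3$ it is at most $Cn^{-\beta}$, because $\lambda_*\le n$. For $j=3$ and $p<3$ it equals $Cn^{-\alpha}\lambda_*^{-s}$. All these quantities are $O(\varphi_\ve)$ in both zones.

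\bigskip

In the zone II we neglect the remaining term, since $\int_0^{BT}w^4\le Cn^{-s\min(p,4)}\le Cn^{-\beta}$. In the zone III we have $2\le p<4$, and this term is the main one. Let ${\cal T}_j$ be the Chebyshev polynomials of the interval $[b,B]$. The Poisson kernel expansion gives
\begin{equation}\label{cheb}
\frac1z=\sum_{j\ge0}c_j{\cal T}_j(z),\quad z\in[b,B],\qquad c_0=\frac1{\sqrt{bB}},\quad c_j=\frac{2(-1)^je^{-\gamma j}}{\sqrt{bB}}\ \ (j\ge1).
\end{equation}

\begin{lemma}\label{L5}
In the zone III there is a linear combination $U_4$ of statistics of the above form such that $\big[U_4-\int_0^\cdot w^4/S\big]\le C(\ln n)^5\varphi_\ve$.
\end{lemma}
{\bf Proof.} Put $j_*=\lceil2A_n/\gamma\rceil$. The terms of \eqref{cheb} with $j>j_*$ contribute at most $Ce^{-\gamma j_*}n^{-\alpha}\le C\varphi_\ve$ to $\int w^4/S$. For $j\le j_*$ we estimate the integral of $Q(v,S)$, where $Q(v,z)=(1-vz)^4{\cal T}_j(z)$. Take
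$$
m=\lambda=\lambda_j=\Big\lfloor\frac{n^{(1-2\alpha)/(j+12)}}{\ln n}\Big\rfloor,\qquad\eta=\frac1{2B},\qquad N=\lceil\log_2\lambda\rceil,
$$
$$
P=\frac1m\sum_{l=1}^m\sum_{r=0}^3\frac{\partial_z^rQ(v,\bar z)}{r!}(z_l-\bar z)^r,\qquad\bar z=\frac1m\sum_{l=1}^mz_l .
$$
Lemma \ref{L3} applies, because $\lambda\ge\exp\{c\sqrt{\ln n}\}$. By Markov's inequality for polynomials, $|{\cal T}_j^{(r)}|\le C(j+1)^{2r}$ on $[b,B]$ for $r\le4$. So we can take $\Lambda=C(j+1)^6$.

The bias has three parts. Replacing $v$ by $v_I$ and multiplying by $\theta_I$ costs $C\lambda^{-1}\int\rho^4\le Cn^{-\alpha}\lambda^{-1}$. Replacing $S$ by its means over the small intervals $I_l$ costs
$$
C(j+1)^4\int(\rho+e_{km})^2e_{km}^2\le C(j+1)^4n^{-\alpha}\lambda^{-4s}.
$$
Replacing $Q(v_I,S_{I_l})$ by its cubic Taylor polynomial at $S_I$ costs
$$
C(j+1)^8\int|S^{(km)}-S^{(k)}|^4\le C(j+1)^8k^{-\alpha}.
$$
As $\alpha<4s$, the bias is at most $C(j+1)^8(n\lambda)^{-\alpha}$.

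For complex $z$, $i\le4$ and $r\le3$, we have $|\partial_z^r(z^i{\cal T}_j(z))|\le C^{j+1}(1+|z|)^{j+4}$. The mean of the $\hat S^*_{I_l}$ is $\hat S_I^*$. On $\{\ell_I>\eta\}$, \eqref{mom} bounds the conditional $L^r$ norms of $\hat S_I^*$ and $\hat S_{I_l}^*$ by $C\sqrt{r\lambda}$ and $C\lambda\sqrt r$. Using $2^N\le2\lambda$ and the Cauchy--Schwarz inequality, we get
$$
\frac{(\Ex|U_I^*|^2)^{1/2}}{\sqrt k}\le\frac{\big(C(j+1)\lambda\big)^{(j+4)/2}\lambda^4}{\sqrt{n\lambda}}\le\frac{(\lambda\ln n)^{(j+12)/2}}{\sqrt{n\lambda}}\le n^{-\alpha}\lambda^{-1/2}.
$$
The second term of \eqref{max} is at most $C\lambda n^{-1/2}(\ln n)^4$. This is $O((n\lambda)^{-\alpha})$, since $\lambda\le n^{(1-2\alpha)/12}$.

Let $U_4$ be the sum of these statistics with the weights $c_j$. Its error is at most
$$
C\varphi_\ve+Cn^{-\alpha}(\ln n)^{4+\alpha}\sum_{j\le j_*}\exp\Big\{-\gamma j-\frac{\alpha(1-2\alpha)\ln n}{j+12}\Big\}.
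$$
By the inequality of the arithmetic and geometric means, each summand is at most $e^{12\gamma-2A_n}$. There are $O(\sqrt{\ln n})$ summands, and the lemma follows.

\bigskip

We can now define the estimator. Put $x^*=\min\{BT,(X_T-\ve)_+\}$ and
$$
\hat\tau(x)=\tau_\ve(x)+U_2(x)+U_3(x)+U_4(x),\qquad0\le x\le x^*,
$$
with $U_4=0$ in the zone II. Here the statistics are computed from the occupation density of the observed path $X^\ve$, and are set to zero if undefined. This density coincides with $\ell$ up to the level $X_T-\ve$, unless $X$ returns to that level after the time $T$. The conditional probability of a return is $\sigma(X_T)/\sigma(X_T-\ve)\le e^{-2b/\ve}$. Also $\tau_\ve(x)\le T$ for $x\le x^*$. So by \eqref{dec} and Lemmas \ref{L4} and \ref{L5}, the quantity $\Ex\min\{1,\delta\}$, where $\delta=\sup_{x\le x^*}|\hat\tau-\tau_0|$, satisfies the bound of the theorem.

Let $\hat x_t=\inf\{x\in[0,x^*]:\hat\tau(x)\ge t\}$, and $\hat x_t=x^*$ if this set is empty. Since $\tau_0'\ge1/B$,
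$$
\sup_{t\le T}|\hat x_t-x_t|\le B\min\{T,\delta\}+(x_T-x^*)_+ .
$$
The last term has mean $O(\ve)$ by \eqref{id}, because $D_T\ge0$. Averaging over $W^{(2)}$ removes the randomization and does not increase the risk. Theorem \ref{T3} is proved.

\bigskip

\noindent{\bf Proof of Proposition \ref{P1}.} Put $a=(b+B)/2$. The constant drifts $a$ and $a+\ve$ give laws at Kullback--Leibler divergence $T/2$, and values of $x_T$ which differ by $\ve T$. This settles the zone I.

In the other zones let $k=n\lambda$ and $K=\lfloor kbT\rfloor$, and consider the random drifts
$$
S(x)=a+\sum_{i=0}^{K-1}u_i\,\psi(kx-i).
$$
Here $\psi$ has bounded variation, vanishes outside $[0,1)$, and $|\psi|\le1$. Under the two priors, denoted by $\pm$, the $u_i$ are independent with the law $(1-\pi)\delta_0+\pi\mu_\pm$. We take $\pi\le1/2$ and probability measures $\mu_\pm$ on $[-h,h]$, where $h\le(B-b)/2$. For all these drifts
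$$
x_T=bT+a\big(T-\tau_0(bT)\big).
$$

\begin{lemma}\label{L6}
Let $\mu_\pm$ have the same moments up to the order $m$, and let $48h^2\le b\lambda$. Then the Kullback--Leibler divergence between the two mixed laws of $X^\ve$ is at most $128K\pi^2\big(12h^2/(b\lambda)\big)^{m+1}$.
\end{lemma}
{\bf Proof.} It is enough to treat the whole path $(X_t,\,t\ge0)$. Put $f=S-a$. By Girsanov's theorem \cite[Chapter 7]{LS} and the It\^o--Tanaka formula, the logarithm of the likelihood ratio with respect to the drift $a$ is
$$
n\int f\,\dd x-\frac12\int\ell\,\dd f-\frac n2\int(S^2-a^2)\,\ell\,\dd x .
$$
So $(\ell(x),\,0\le x\le K/k)$ is a sufficient statistic.

We reveal it cell by cell from the right. The law of $\ell(K/k)$ does not depend on the $u_i$. By \eqref{log}, $\ell$ is a diffusion with the drift $2n(1-S\ell)$ and the diffusion coefficient $2\sqrt{n\ell}$. Given the past, its law on a cell $I$ depends only on $\ell_I$ and on the coefficient $u$ of this cell, which is independent of the past. The density of this law with respect to the case $u=0$ is
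$$
{\cal E}(u)=\exp\{u\zeta-u^2V/2\},\qquad\zeta=-\int_I\psi_I\sqrt{n\ell}\,\dd W^{(1)},\qquad V=n\int_I\psi_I^2\,\ell\,\dd x ,
$$
where $\psi_I$ is the copy of $\psi$ on $I$. Both mixed densities are at least $1-\pi\ge1/2$. We use the chain rule and bound each conditional divergence by the $\chi^2$ divergence. The contribution of $I$ is then at most
$$
2\pi^2\,\tilde\Ex\Big(\int{\cal E}\,\dd(\mu_+-\mu_-)\Big)^2,
$$
where $\tilde\Ex$ corresponds to the prior $+$ with $u=0$ on $I$.

Under $\tilde\Ex$, each $\ell(x)$ is a mixture of exponential variables with means at most $1/b$. By Jensen's inequality, $\tilde\Ex e^{b\lambda V/2}\le2$. For complex $z$ with $|z|^2\le R^2=b\lambda/12$, the Cauchy--Schwarz inequality gives
$$
\tilde\Ex|{\cal E}(z)|^2\le\big(\tilde\Ex\,{\cal E}(4\,{\rm Re}\,z)\big)^{1/2}\big(\tilde\Ex e^{6|z|^2V}\big)^{1/2}\le\sqrt2 .
$$
By Cauchy's formula, the $j$-th Taylor coefficient of ${\cal E}$ has $L^2$ norm at most $2R^{-j}$. The terms with $j\le m$ cancel. Hence the $L^2$ norm of $\int{\cal E}\,\dd(\mu_+-\mu_-)$ is at most $4\sum_{j>m}(h/R)^j\le8(h/R)^{m+1}$. Summation over the cells proves the lemma.

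\bigskip

{\it Zone II.} Let $\psi\ne0$ be Lipschitz on $\RR$ and odd about $1/2$. Take
$$
\lambda=\lambda_*,\quad h=c_*k^{-s},\quad\pi=\tfrac12,\quad\mu_-=\delta_0,\quad\mu_+=\tfrac12(\delta_h+\delta_{-h}),\quad m=1 .
$$
For small $c_*$ all the drifts belong to ${\cal F}$, and the divergence is at most $Ckh^4/\lambda^2=Cc_*^4\le1/8$. Each nonzero $u_i$ increases $\tau_0(bT)$ by at least $ch^2/k$. Under the prior $+$ there are at least $K/4$ of them, with probability tending to one. So the values of $x_T$ are separated by $ch^2\ge c'\varphi_\ve$.

{\it Zone III.} Let $\psi$ be the indicator of $[0,1)$ and $h=(B-b)/2$. Take
$$
m=\lceil A_n/\gamma\rceil,\qquad\lambda=\frac{12h^2}b\,n^{(1-2\alpha)/m},\qquad\pi=c_*k^{-\alpha}.
$$
Let $\mu_\pm$ have the densities $1\pm{\cal T}_{m+1}(a+u)$ with respect to the arcsine law on $[-h,h]$. By orthogonality their first $m$ moments agree. The divergence is at most $C\lambda^{-2\alpha}$, which tends to zero.

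With probability tending to one, at most $2\pi K$ coefficients are nonzero. In that case
$$
\|S(\cdot+r)-S\|_p^p\le C\pi\min(kr,1)\le Cc_*r^\alpha,\qquad r>0,
$$
so $S\in{\cal F}$ if $c_*$ is small. By \eqref{cheb}, the prior means of $\tau_0(bT)$ differ by
$$
\frac Kk\,\pi\,|c_{m+1}|\ge c\,n^{-\alpha}\exp\Big\{-\frac{A_n^2}{\gamma m}-\gamma m\Big\}\ge c'\varphi_\ve .
$$
Its standard deviations under the priors are $O(n^{-1/2})=o(\varphi_\ve)$.

In both zones the mixed laws are within $1/4$ in total variation, by Pinsker's inequality. With prior probabilities tending to one, $S\in{\cal F}$ and $x_T$ lies in one of two sets at a distance $c\varphi_\ve$ from each other, according to the prior. An estimator with maximal risk at most $c\varphi_\ve/10$ would give a test whose two errors sum to at most $2/5+o(1)$. But this sum is at least $3/4$. The proposition is proved.

\section{Discussion}

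The observed path is itself an estimator of the trajectory. By Theorem \ref{T1}, its maximal risk over ${\cal F}$ has the order $\ve+\ve^{2s\min(p,2)}$. For $p\ge2$ the second term is attained by a sine wave on $[0,bT]$ with period $\ve^2$ and amplitude $c\ve^{2s}$. For $p<2$ and $\alpha<1/2$ it is attained by $c\ve^{2\alpha-2}$ separated rectangular bumps of width $\ve^2$ and fixed height. So the path has the optimal order exactly in the zone I. Outside this zone it loses a power of $\ve$ if $p>2$. If $p\le2$ it loses only a factor $\ve^{-o(1)}$, and no statistical correction can improve the exponent of the error caused by the noise.

The cusp-type drift of \cite{K18} is continuous and has locally bounded variation. After truncation far from the trajectory it satisfies ${\cal A}$, and $\omega_T(h)^2\le Ch$. Theorem \ref{T1} therefore gives $X=x+\ve\xi+o_P(\ve)$ uniformly in time, for every $\kappa>0$. This is the expansion needed for the minimum distance estimator discussed there. The threshold $1/4$ cannot be seen on finitely many cusps or jumps. For example, a step function with $N$ jumps of fixed size on $(0,x_T)$, at mutual distances at least $\ve^2$, gives a deviation of order $\ve+N\ve^2$. The acceleration becomes visible when $N$ is of order $1/\ve$.

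Some questions are not settled here. We do not know the exact logarithmic factor in the zone III. The estimator uses $s$ and $p$, and the price of adaptation to them is unknown. For $d>1$ we have proved only a sufficient condition for the Gaussian approximation. Its exponent cannot be lowered, as Theorem \ref{T1} shows for the fields $F=(S(x),0)$, but we have no criterion for an individual field. Finally, all the results require the drift to be separated from zero.

\begin{thebibliography}{99}
\bibitem{BR} Bickel, P.J. and Ritov, Y. (1988) Estimating integrated squared density derivatives: sharp best order of convergence estimates. {\it Sankhy\=a A}, 50, 381--393.
\bibitem{BM} Birg\'e, L. and Massart, P. (1995) Estimation of integral functionals of a density. {\it Ann. Statist.}, 23, 11--29.
\bibitem{Bl} Blagoveshchenskii, Yu.N. (1962) Diffusion processes depending on a small parameter. {\it Theory Probab. Appl.}, 7, 130--146.
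\bibitem{BOQ} Buckdahn, R., Ouknine, Y. and Quincampoix, M. (2009) On limiting values of stochastic differential equations with small noise intensity tending to zero. {\it Bull. Sci. Math.}, 133, 229--237.
\bibitem{CL} Cai, T.T. and Low, M.G. (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\it Ann. Statist.}, 39, 1012--1041.
\bibitem{FMP} Fjordholm, U.S., Musch, M. and Pilipenko, A. (2022) The zero-noise limit of SDEs with $L^\infty$ drift. arXiv:2205.15082.
\bibitem{FW} Freidlin, M.I. and Wentzell, A.D. (1998) {\it Random Perturbations of Dynamical Systems.} 2nd ed., Springer, New York.
\bibitem{Ge} Gebelein, H. (1941) Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. {\it Z. Angew. Math. Mech.}, 21, 364--379.
\bibitem{GLN} Genon-Catalot, V., Lar\'edo, C. and Nussbaum, M. (2002) Asymptotic equivalence of estimating a Poisson intensity and a positive diffusion drift. {\it Ann. Statist.}, 30, 731--753.
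\bibitem{KP} Kerkyacharian, G. and Picard, D. (1996) Estimating nonquadratic functionals of a density using Haar wavelets. {\it Ann. Statist.}, 24, 485--507.
\bibitem{K94} Kutoyants, Yu.A. (1994) {\it Identification of Dynamical Systems with Small Noise.} Kluwer, Dordrecht.
\bibitem{K18} Kutoyants, Yu.A. (2018) On cusp location estimation for perturbed dynamical systems. arXiv preprint, June 2018.
\bibitem{LNS} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999) On estimation of the $L_r$ norm of a regression function. {\it Probab. Theory Related Fields}, 113, 221--253.
\bibitem{LS} Liptser, R.S. and Shiryaev, A.N. (2001) {\it Statistics of Random Processes, I.} 2nd ed., Springer, Berlin.
\bibitem{MTR} Mukherjee, R., Tchetgen Tchetgen, E. and Robins, J. (2015) Lepski's method and adaptive estimation of nonlinear integral functionals of density. arXiv:1508.00249.
\bibitem{RY} Revuz, D. and Yor, M. (1999) {\it Continuous Martingales and Brownian Motion.} 3rd ed., Springer, Berlin.
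\bibitem{Se} Serfling, R.J. (1970) Moment inequalities for the maximum cumulative sum. {\it Ann. Math. Statist.}, 41, 1227--1234.
\bibitem{St} Stefanski, L.A. (1989) Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. {\it Comm. Statist. Theory Methods}, 18, 4335--4358.
\bibitem{TLRV} Tchetgen, E., Li, L., Robins, J. and van der Vaart, A. (2008) Minimax estimation of the integral of a power of a density. {\it Statist. Probab. Lett.}, 78, 3307--3311.
\bibitem{Zv} Zvonkin, A.K. (1974) A transformation of the phase space of a diffusion process that removes the drift. {\it Math. USSR-Sb.}, 22, 129--149.
\end{thebibliography}
\end{document}
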